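# A Converse to the Standard Translation: From Unnormalised SLPs to Safe BLPs on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard translation of Puech and Muggleton turns a Bayesian logic program (BLP) into an *unnormalised* stochastic logic program (SLP). Their translation in the other direction accepts only *complete* SLPs. We ask which unnormalised SLPs can be translated back, and at what cost.

We answer both questions for programs that recurse over a tree-shaped database and call each child of a node exactly once. Such an SLP is equivalent to a safe BLP of the same shape if and only if its answers sum to 1 on every tree. If the SLP has $n$ hidden values, the BLP needs at most $U(n)$, the largest number of vertices of a polytope with $n$ facets. This number is $\Theta(\varphi^n/\sqrt n)$, where $\varphi$ is the golden ratio. The bound is attained exactly for every $n\ge2$ when arities are unrestricted. With arities at most two, SLPs of linear size can require $(\varphi-\varepsilon)^n$ values. A version of the translation that supports evidence is also given.

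## 1 Introduction

Puech and Muggleton [2003] compare SLPs and BLPs by translating each into the other. Their *standard translation* makes every entry of a conditional probability table (CPT) into a labelled clause, and is correct for *safe* queries. Their converse translation starts from a complete, non-recursive SLP and adds up the labels of the clauses whose bodies hold. The two cannot be composed, since the first produces unnormalised programs that the second does not accept.

### 1.1 Motivations

The labels of a standard translation sum to 1 over the heads of each body. Those of a complete SLP sum to 1 over the clauses of each predicate. Many SLPs satisfy neither condition and still return a probability distribution on every input. This suggests two questions.

- Is every such SLP a BLP in disguise?
- If so, how large must the domains of that BLP be?

We study them on tree-shaped databases, where the recursion produces safe queries. An SLP is then a tree automaton with nonnegative weights, and a BLP is the bottom-up tree version of a probabilistic automaton in the sense of Rabin [1963]. We show that the first answer is yes, and that the second is given exactly by the Upper Bound Theorem for polytopes.

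The closest normalisation results concern *generative* models, whose weights sum to 1 over all inputs together. These can be made locally stochastic without adding states [Denis and Esposito, 2006; Smith and Johnson, 2007; Agarwal and Thakkar, 2026]. Our hypothesis imposes one equation for each input, and our lower bounds show that rescaling cannot suffice. The nearest Boolean analogue is the determinisation of self-verifying word automata, which costs $\Theta(3^{n/3})$ states [Jirásková and Pighizzini, 2011].

Several ideas are borrowed. Building a stochastic model on the vertices of an invariant polytope is classical [Heller, 1965; Paz, 1971]. Sokolova and Woracek [2018] intersect the span of the reachable vectors with the nonnegative orthant to relate two equivalent word automata, and our translation is a short adaptation of that device. The lower bound uses independent copies to force disjoint supports, as Pusey, Barrett and Rudolph [2012] do for quantum states. Its tests are positivity certificates in the style of Handelman [1988]. To our knowledge, neither the characterisation nor the exact cost has been given before.

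### 1.2 Outline

Section 2 defines the programs and the problem. Section 3 gives the translation, shows that its hypotheses are needed, and extends it to evidence. Section 4 proves the lower bounds. Section 5 lists what remains open.

## 2 Background

A *signature* $\Sigma$ is a finite set of symbols with arities, at least one of which is 0. A finite tree $t$ over $\Sigma$ is stored as a database. Each node has its own constant. A node $\nu$ with symbol $f$ and children $\nu_1,\dots,\nu_k$ contributes the certain fact $f(\nu,\nu_1,\dots,\nu_k)$.

A *context* $C$ is a tree in which some leaves are holes. The tree $C[t]$ is obtained by filling each hole with a separate copy of $t$. We write $[n]=\{1,\dots,n\}$.

### 2.1 SLPs on trees

**Syntax:** A *tree SLP* $S$ with $n$ values and a finite answer set $V$ consists of clauses

$$l:\ q(N,s)\leftarrow f(N,N_1,\dots,N_k),\ q(N_1,s_1),\dots,q(N_k,s_k)$$

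$$l:\ g(N,v)\leftarrow q(N,s)$$

where $f\in\Sigma$, $s,s_i\in[n]$, $v\in V$ and $l\in[0,1]$. The labels need not be normalised in any way.

**Semantics:** As in [Puech and Muggleton, 2003], the weight of a ground goal is the sum, over its refutations, of the product of the labels used. Database facts have label 1. Let $u(t)\in\mathbb R^n_+$ list the weights of the goals $q(\mathrm{root},s)$ on $t$, and let $S(v\mid t)$ be the weight of $g(\mathrm{root},v)$. Then

$$u(f(t_1,\dots,t_k))=M_f(u(t_1),\dots,u(t_k)),\qquad S(v\mid t)=\beta_v\cdot u(t). \tag{1}$$

The coefficients of the multilinear map $M_f$ and of the vector $\beta_v$ are the labels. For $k=0$, $M_f$ is a vector. We will often specify a program by giving these maps.

### 2.2 BLPs on trees

**Syntax:** A *tree BLP* $B$ [Kersting and De Raedt, 2000] has the Bayesian clause

$$h(N)\mid f(N,N_1,\dots,N_k),\ h(N_1),\dots,h(N_k)$$

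for each $f\in\Sigma$, together with the clause $g(N)\mid h(N)$. Each clause has a CPT. Database atoms have a one-element domain, $g$ has domain $V$, and $h$ has a finite domain $H$. We call $|H|$ the *width* of $B$.

**Semantics:** We write $B(v\mid t)$ for the probability that $g(\mathrm{root})=v$ in the Bayesian network generated on $t$. Each ground atom has one applicable clause, so no combining rule is needed. No atom is repeated in the and-or tree of the query, so the query is safe.

The hidden atoms of disjoint subtrees are independent. Hence the distribution of $h(\mathrm{root})$ obeys (1), with the CPT entries as labels. The resulting tree SLP is the standard translation of $B$.

### 2.3 Formulation of the problem

**Definition:** $S$ and $B$ are *equivalent* if $S(v\mid t)=B(v\mid t)$ for all $v$ and $t$. The SLP $S$ is *total* if $\sum_v S(v\mid t)=1$ for every tree $t$.

Only a total SLP can be equivalent to a BLP. We ask whether totality is enough, and what width is needed.

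Let $U(n)$ be the largest number of vertices of a polytope, of any dimension, with at most $n$ facets. The Upper Bound Theorem [McMullen, 1970] states that a $d$-dimensional polytope with $n$ facets has no more vertices than the polar of the cyclic $d$-polytope with $n$ vertices. Thus, for $n\ge2$,

$$U(n)=\max_{1\le d<n}\left[\binom{n-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{n-1-\lfloor d/2\rfloor}{\lceil d/2\rceil-1}\right],$$

and the maximum is attained by a polytope with exactly $n$ facets.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $U(n)$ | 2 | 3 | 4 | 6 | 9 | 14 | 20 | 30 | 50 |

Both terms have the form $\binom{a-j}{j}$ with $n-2\le a\le n$. Stirling's formula therefore gives $U(n)=\Theta(\varphi^n/\sqrt n)$, where $\varphi=(1+\sqrt5)/2$.

## 3 From SLPs to BLPs

### 3.1 Polytope translations

**Definition (polytope translation):** Let $S$ be a tree SLP. A polytope $\Pi\subseteq\mathbb R^n$ is *admissible* if

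- $M_f(\Pi,\dots,\Pi)\subseteq\Pi$ for every $f$, which means $M_f\in\Pi$ for arity 0;
- $(\beta_v\cdot x)_{v\in V}$ is a probability vector for every $x\in\Pi$.

The translation of $S$ along $\Pi$ is the tree BLP whose hidden domain is the set of vertices of $\Pi$. For vertices $x_1,\dots,x_k$, choose a convex decomposition into vertices,

$$M_f(x_1,\dots,x_k)=\sum_y p_f(y\mid x_1,\dots,x_k)\,y,$$

and use $p_f$ as the CPT of the clause for $f$. The CPT of $g$ is $P(v\mid x)=\beta_v\cdot x$.

**Lemma 1:** *The translation of $S$ along an admissible polytope is equivalent to $S$.*

*Proof.* View $h(\mathrm{root})$ as a random vector. We show by induction that its expectation on $t$ is $u(t)$. Let $t=f(t_1,\dots,t_k)$, and let $X_1,\dots,X_k$ be the hidden values at the children. The conditional expectation of $h(\mathrm{root})$ given these is $M_f(X_1,\dots,X_k)$. The $X_i$ are independent and $M_f$ is multilinear, so

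$$\mathbb E\,h(\mathrm{root})=M_f(\mathbb EX_1,\dots,\mathbb EX_k)=u(t).$$

Hence $B(v\mid t)=\beta_v\cdot u(t)$. ∎

**Theorem 1:** *A tree SLP with $n$ values is equivalent to a tree BLP if and only if it is total. In that case it is equivalent to one of width at most $U(n)$.*

*Proof.* Let $S$ be total. First we *trim* it. Delete every clause that occurs in no positive-weight refutation of a goal $g(\mathrm{root},v)$ on any tree. Then delete the values that no longer occur. This does not change $S(v\mid t)$, and does not increase $n$.

Let $A$ be the affine hull of all the vectors $u(t)$, and put $\Pi=A\cap\mathbb R^n_+$.

*$\Pi$ is bounded.* Fix a value $s$. After trimming, some positive-weight refutation of a query calls $q(\nu,s)$ at some node $\nu$ of some tree. Replace the subtree at $\nu$ by a hole, obtaining a context $C$. By (1), there is a vector $c\ge0$ such that

$$\sum_vS(v\mid C[t])=c\cdot u(t)\quad\text{for all }t.$$

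The part of the refutation outside the hole shows that $c_s>0$. By totality $c\cdot u(t)=1$ for all $t$, so $c\cdot x=1$ throughout $A$. Therefore $0\le x_s\le1/c_s$ on $\Pi$.

So $\Pi$ is a nonempty polytope. It is cut out of $A$ by at most $n$ inequalities, and thus has at most $U(n)$ vertices.

*$\Pi$ is admissible.* Let $x_1,\dots,x_k\in\Pi$. Each $x_i$ is an affine combination of vectors $u(t)$. Expanding by multilinearity writes $M_f(x_1,\dots,x_k)$ as an affine combination of vectors $u(f(t_1,\dots,t_k))$, so it lies in $A$. It is nonnegative because the labels are. Finally, each $\beta_v$ is nonnegative, and $\sum_v\beta_v\cdot x=1$ on $A$ by totality.

Lemma 1 now gives the BLP. The converse is immediate. ∎

**Remark:** For rational labels, the construction is effective and gives rational CPTs. Trimming is a reachability computation. To find $A$, keep an affinely independent set of vectors $u(t)$, apply the maps $M_f$ to its members, and add a result whenever it lies outside the current hull. At most $n+1$ vectors are ever added. Checking $\sum_v\beta_v\cdot x=1$ on these vectors decides totality.

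**Corollary:** *A function $F$ from trees to $[0,1]$ has the form $B(\mathrm{true}\mid\cdot)$ for a tree BLP $B$ with Boolean answers if and only if both $F$ and $1-F$ are computed by tree SLPs.*

*Proof.* Given $B$, use its standard translation. Given the two SLPs, take their disjoint union, with answer *true* for the first and *false* for the second. It is total, so Theorem 1 applies. ∎

**Example:** Take five values, a leaf symbol $e$ and unary symbols $a,b$, with

$$M_e=(1,0,0,1,0),\qquad M_a(u)=(u_3,u_1,u_2,u_4,u_5),$$

$$M_b(u)=\Big(u_4,\ \tfrac{u_5}2,\ \tfrac{u_5}2,\ \tfrac{u_1+u_2+u_4}2,\ \tfrac{u_3+u_5}2\Big).$$

The answer *yes* has weight $u_4$ and *no* has weight $u_5$. Among the clauses for $b$, the labels with body value 4 sum to $3/2$, and so do those with head value 4. This program is thus neither a standard translation nor complete.

It is total, because the equations $u_1+u_2+u_3=1$ and $u_4+u_5=1$ are preserved. They define $A$, so $\Pi$ is a triangular prism. Its six vertices $\langle i,j\rangle$ have a 1 in positions $i\le3$ and $j\ge4$. The CPTs for $e$ and $a$ are deterministic, and one choice for $b$ is:

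| child | parent |
|---|---|
| $\langle1,4\rangle$ or $\langle2,4\rangle$ | $\langle1,4\rangle$ |
| $\langle3,4\rangle$ | $\frac12\langle1,4\rangle+\frac12\langle1,5\rangle$ |
| $\langle1,5\rangle$ or $\langle2,5\rangle$ | $\frac12\langle2,4\rangle+\frac12\langle3,5\rangle$ |
| $\langle3,5\rangle$ | $\frac12\langle2,5\rangle+\frac12\langle3,5\rangle$ |

On $b(b(a(a(e))))$, both programs give *yes* probability $3/4$.

**Remark:** On trees, both translations of [Puech and Muggleton, 2003] arise from invariant polytopes. For a standard translation, the probability simplex is admissible, and we recover the original BLP. For a complete SLP, the maps $M_f$ preserve the cube $[0,1]^n$, whose vertices assign a truth value to each atom $q(N,s)$. Decompose $M_f(x_1,\dots,x_k)$ by rounding its coordinates independently. Each atom is then true with probability equal to the sum of the labels of its clauses with true bodies, which is their combining rule.

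### 3.2 Two limits of the translation

**Example (weights in $[0,1]$ are not enough):** On a chain with $i$ symbols $a$ and $j$ symbols $b$, let

$$F=1-\tfrac12\big(2^{-i}-2^{-j}\big)^2=\tfrac12(1-4^{-i})+\tfrac12(1-4^{-j})+2^{-i-j}.$$

The functions $1-4^{-i}$, $1-4^{-j}$ and $2^{-i-j}$ are computed by BLPs of width 2. So a tree SLP computes $F$, and $\frac12\le F\le1$.

No tree BLP computes $F$, by the usual pumping argument. For some $i\ne i'$, the hidden atom would have the same support on $a^i(e)$ and $a^{i'}(e)$. After $i$ further symbols $b$, the answer *false* would be impossible in both cases or in neither. But $F=1$ in the first case only. By the corollary, $1-F$ is not computed by a tree SLP either.

**Example (a child cannot be called twice):** Consider the clauses

$$\begin{aligned}
1&:\ q(N,1)\leftarrow a(N,M),\ q(M,1),\ q(M,1)\\
1&:\ q(N,2)\leftarrow a(N,M),\ q(M,1),\ q(M,2)\\
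1&:\ q(N,2)\leftarrow a(N,M),\ q(M,2)
\end{aligned}$$

with weights $(\frac12,\frac12)$ at the leaf, and with the two values as answers. They send $(p,1-p)$ to $(p^2,1-p^2)$. So the answers sum to 1, and the first has weight $2^{-2^j}$ on $a^j(e)$. In a tree BLP whose least positive CPT entry is $\delta$, every positive answer probability on this chain is at least $\delta^{j+2}$. Hence no tree BLP is equivalent.

### 3.3 Translations with evidence

To condition on evidence we need a joint distribution, and not only the marginal at the root. Let $O$ be a finite set of observations. An *observed tree* is a tree over $\Sigma\times O$. A tree SLP over this signature with a single answer assigns it a weight $w(t)=\beta\cdot u(t)$.

An *observed BLP* is a tree BLP over $\Sigma$ with hidden domain $H\times O$, in which $g(N)$ returns the second component of $h(N)$. It *realises* $w$ if, for every observed tree $t$, the probability that all nodes show the observations recorded in $t$ is $w(t)$. Its networks are singly connected, and evidence can be entered at any of the atoms $g(N)$.

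**Definition:** The weight $w$ is *causal* if, for every $f\in\Sigma$ of arity $k\ge0$ and all observed trees $t_1,\dots,t_k$,

$$\sum_{o\in O}w\big((f,o)(t_1,\dots,t_k)\big)=\prod_{i=1}^kw(t_i). \tag{2}$$

**Theorem 2:** *The weight defined by a tree SLP with $n$ values is realised by an observed BLP if and only if it is causal. One can then take $|H|\le U(n)$.*

*Proof.* In an observed BLP, summing out the observation at the root leaves independent subtrees. This gives (2).

Conversely, assume (2) and trim the SLP as before. Let $L$ be the linear span of the vectors $u(t)$, and let $K=L\cap\mathbb R^n_+$. For each value $s$, there is an observed one-hole context $C$ with $w(C[t])=c\cdot u(t)$ for all $t$, where $c\ge0$ and $c_s>0$.

Sum this identity over all assignments of observations to the nodes of $C$ other than the hole. The right side becomes $\bar c\cdot u(t)$ with $\bar c\ge c$. Applying (2) repeatedly from the root downwards turns the left side into $w(t)$. So $\bar c$ and $\beta$ agree on $L$, and

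$$c_sx_s\le\beta\cdot x\qquad\text{for }x\in K.$$

It follows that $\Pi=\{x\in K:\beta\cdot x=1\}$ is a polytope with at most $n$ facets. It is nonempty, since (2) for $k=0$ shows that $w$ is not zero. Every $x\in K$ is a nonnegative combination of the vertices of $\Pi$, with coefficients summing to $\beta\cdot x$.

Let $H$ be the set of vertices. Each $M_{(f,o)}$ maps $K^k$ into $K$. So, for $x_1,\dots,x_k\in H$, we can write

$$M_{(f,o)}(x_1,\dots,x_k)=\sum_{y\in H}p_f(y,o\mid x_1,\dots,x_k)\,y,\qquad p_f\ge0.$$

By multilinearity, (2) extends to the identity $\sum_o\beta\cdot M_{(f,o)}(x_1,\dots,x_k)=\prod_i\beta\cdot x_i$ on $L^k$. Hence $\sum_{y,o}p_f(y,o\mid x_1,\dots,x_k)=1$. We use $p_f$ as a CPT that ignores the observations of the children.

The induction of Lemma 1 now gives

$$u(t)=\sum_{y\in H}P(\text{the root has vertex }y\text{, and all observations are as in }t)\;y.$$

Applying $\beta$ to both sides completes the proof. ∎

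## 4 The Cost of the Translation

Theorem 1 spends one hidden value on each vertex. This might seem wasteful, since a BLP could represent the vertices by overlapping distributions on a much smaller domain. We show that a suitable SLP prevents any overlap. Throughout this section the answers are *yes* and *no*.

### 4.1 Separating vertices

**Definition:** A context $C$ *separates* the tree $t$ from the tree $t'$ if $S(\mathrm{yes}\mid C[t])=0$ and $S(\mathrm{no}\mid C[t'])=0$.

**Lemma 2:** *If $t_1,\dots,t_R$ are pairwise separated by contexts, then every tree BLP equivalent to $S$ has width at least $R$.*

*Proof.* Let $H_i$ be the support of $h(\mathrm{root})$ on $t_i$. Suppose that $\lambda\in H_i\cap H_j$, and that $C$ separates $t_i$ from $t_j$.

Consider the event that the roots of all the inserted copies have value $\lambda$. The copies are independent, so this event has positive probability on both $C[t_i]$ and $C[t_j]$. Given the event, the distribution of the answer depends only on $C$ and $\lambda$. That distribution must give probability 0 to both *yes* and *no*, which is impossible. So the nonempty sets $H_i$ are pairwise disjoint. ∎

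Let $Q\subset\mathbb R^d$ be a polytope of dimension $d\ge1$ with $m$ facets. Write it as $\{z:\ell_1(z)\ge0,\dots,\ell_m(z)\ge0\}$, with each affine function $\ell_i$ scaled to have maximum 1 on $Q$. Put $\ell(z)=(\ell_1(z),\dots,\ell_m(z))$.

We use the following form of Farkas' lemma: *every affine function that is nonnegative on $Q$ is a nonnegative linear combination of the $\ell_i$.* No constant term is needed. Indeed, the facet normals of a polytope have a positive linear dependence, which yields a vector $\gamma\ge0$ with $\gamma\cdot\ell(z)\equiv1$.

One copy of a point is not enough to tell two vertices apart with certainty. For example, no affine function from a regular hexagon to $[0,1]$ is 0 at a vertex and 1 at its neighbour. The next lemma shows that finitely many copies always suffice, using only nonnegative labels.

For an array $E\in\mathbb R^{[m]^k}$, write $E(z_1,\dots,z_k)=E\cdot(\ell(z_1)\otimes\dots\otimes\ell(z_k))$.

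**Lemma 3:** *Let $x\neq y$ be vertices of $Q$. For every sufficiently large $k$, there are nonnegative arrays $E,E'\in\mathbb R^{[m]^k}$ such that*

$$E+E'\equiv1\text{ on }Q^k,\qquad E(x,\dots,x)=0,\qquad E'(y,\dots,y)=0.$$

*Proof.* Let $\mathcal P$ be the set of polynomial functions on $\mathbb R^d$ that can be written as polynomials in $\ell_1,\dots,\ell_m$ with nonnegative coefficients. It is closed under sums and products, and contains every affine function that is nonnegative on $Q$.

*A partition of unity.* Let $I$ and $J$ index the facets through $x$ and $y$ respectively, and let $T=I\cup J$. The only common zero in $\mathbb R^d$ of the $\ell_i$ with $i\in I$ is $x$. For $J$ it is $y$. So the linear system $\ell_i(z)=0$ $(i\in T)$ is inconsistent, and there are reals $\alpha_i$ with

$$\sum_{i\in T}\alpha_i\ell_i\equiv1.$$

Some $\alpha_i$ may be negative, and we now remove these signs.

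The function $\sigma=\sum_{i\in T}\ell_i$ is strictly positive on $Q$. Let $\mu$ be its maximum on $Q$, and put $\omega=1-\sigma/\mu$. Then $0\le\omega\le\rho$ on $Q$ for some constant $\rho<1$, so $\omega$ and $\rho-\omega$ lie in $\mathcal P$. Let $\alpha=\max_i|\alpha_i|$, and choose $N\ge1$ with $\alpha\rho^N\le1/\mu$. Define

$$p_i=\frac{1+\omega+\dots+\omega^{N-1}}{\mu}+\alpha_i\,\omega^N\qquad(i\in T).$$

Then

$$\sum_{i\in T}\ell_ip_i=(1-\omega)(1+\omega+\dots+\omega^{N-1})+\omega^N=1.$$

Moreover,

$$p_i=\Big(\frac1\mu-\alpha\rho^N\Big)+\frac{\omega+\dots+\omega^{N-1}}{\mu}+(\alpha+\alpha_i)\,\omega^N+\alpha\,(\rho^N-\omega^N).$$

All four terms lie in $\mathcal P$. For the last, use $\rho^N-\omega^N=(\rho-\omega)\sum_{j<N}\rho^{N-1-j}\omega^j$. Hence the functions

$$\eta=\sum_{i\in I}\ell_ip_i,\qquad\eta'=\sum_{i\in J\setminus I}\ell_ip_i$$

lie in $\mathcal P$, and they satisfy $\eta+\eta'\equiv1$, $\eta(x)=0$ and $\eta'(y)=0$.

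*Passing to $k$ arguments.* Multiply monomials by powers of $\gamma\cdot\ell\equiv1$. For any large $k$, this writes $\eta$ and $\eta'$ as homogeneous forms of degree $k$ in the $\ell_i$, with nonnegative coefficients. Let $E$ and $E'$ be their symmetric coefficient arrays. Then $E(z,\dots,z)=\eta(z)$ and $E'(z,\dots,z)=\eta'(z)$.

The function $E+E'-1$ is symmetric, is affine in each argument, and vanishes on the diagonal. Through $z\mapsto(1,z)$ it extends to a symmetric multilinear form on $\mathbb R^{d+1}$. By homogeneity, the diagonal of this form vanishes on an open set, hence everywhere. By polarisation the form is zero. ∎

We fix one $k$ that works for all ordered pairs of distinct vertices, and call the arrays $E_{xy}$ and $E'_{xy}$.

**Remark (size of the labels):** Each construction below has a set of nonnegative *valid* vectors. Every coordinate is at most 1 on this set, and equals 1 at some member of it. The maps have nonnegative coefficients, and send valid vectors to valid vectors or, for the answers, into $[0,1]$. Each coefficient is then at most 1: evaluate the map at valid vectors in which the coordinates multiplied by that coefficient equal 1. So the coefficients are legitimate labels.

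### 4.2 The exact cost

**Theorem 3:** *For every $n\ge2$, there is a total tree SLP with $n$ values and two answers, over a signature depending on $n$, such that every equivalent tree BLP has width at least $U(n)$.*

*Proof.* Choose $Q$ with $m=n$ facets and $U(n)$ vertices. The valid vectors are the $\ell(z)$ with $z\in Q$. Choose vertices $z^+$ and $z^-$ with $\ell_1(z^+)=1$ and $\ell_1(z^-)=0$. The program is as follows.

- For each vertex $x$ there is a leaf symbol $c_x$, with $M_{c_x}=\ell(x)$.
- For each ordered pair $x\ne y$ of vertices there is a $k$-ary symbol $\tau_{xy}$. Writing $\mathbf u=u_1\otimes\dots\otimes u_k$, its map is
$$M_{\tau_{xy}}(u_1,\dots,u_k)=(E_{xy}\cdot\mathbf u)\,\ell(z^+)+(E'_{xy}\cdot\mathbf u)\,\ell(z^-).$$
- The vector $\beta_{\rm yes}$ selects the first coordinate. The vector $\beta_{\rm no}\ge0$ satisfies $\beta_{\rm no}\cdot\ell(z)=1-\ell_1(z)$, and exists by Farkas' lemma.

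On valid arguments $\ell(z_1),\dots,\ell(z_k)$, the symbol $\tau_{xy}$ returns $\ell(\theta z^++(1-\theta)z^-)$, where $\theta=E_{xy}(z_1,\dots,z_k)\in[0,1]$. So every $u(t)$ is valid, and the program is total. The answer *yes* at such a node has weight $\theta$.

By Lemma 3, the context $\tau_{xy}(\square,\dots,\square)$ separates $c_x$ from $c_y$. Lemma 2 applies to the $U(n)$ trees $c_x$. ∎

Theorems 1 and 3 together show that the worst-case width is exactly $U(n)$.

### 4.3 Small programs on binary trees

The programs of Theorem 3 have many symbols, of unrestricted arity. The same exponential rate is reached by programs of linear size on binary trees.

**Theorem 4:** *For every $\varepsilon\in(0,1)$ there is a fixed signature, with arities at most 2, having the following property. For all large $n$, some total tree SLP over it has at most $n$ values, two answers and $O_\varepsilon(n)$ clauses, while every equivalent tree BLP has width at least $(\varphi-\varepsilon)^n$.*

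*Proof.* Fix $m$ with $U(m)^{1/m}>\varphi-\varepsilon$. Fix a polytope $Q$ with $m$ facets and $U(m)$ vertices, one of its vertices $x_0$, and the number $k$ of Section 4.1. Let $r\ge1$. We divide the values into the following sorts.

| sort | values | valid vectors |
|---|---|---|
| register | $[r]\times[m]$ | $(\ell(z_1),\dots,\ell(z_r))$, with $z_i\in Q$ |
| buffer $j$, for $0\le j\le k$ | $[m]^j$ | $\ell(z_1)\otimes\dots\otimes\ell(z_j)$, with $z_i\in Q$ |
| result | yes, no | $(\theta,1-\theta)$, with $\theta\in[0,1]$ |

The only valid vector of buffer 0 is the scalar 1. A valid vector of the whole program is a valid vector of one sort, padded with zeros.

Each sort has a *unit*, a nonnegative linear functional equal to 1 on its valid vectors. For the register it is $\gamma$ applied to the first block. For buffer $j$ it is $\gamma^{\otimes j}$, and for the result it is the sum of the two coordinates.

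A multilinear map is determined by its restrictions to the sorts. The symbols are:

- $\mathit{init}$, a leaf with register vector $(\ell(x_0),\dots,\ell(x_0))$;
- $\mathit{nil}$, a leaf with the scalar 1 in buffer 0;
- $\mathit{push}_x$, for each vertex $x$, which sends the register $(u_1,\dots,u_r)$ to $((\gamma\cdot u_1)\ell(x),u_1,\dots,u_{r-1})$;
- $\mathit{copy}$, which sends a vector $b$ of buffer $j<k$ and a register $(u_1,\dots,u_r)$ to $b\otimes u_r$ in buffer $j+1$;
- $\mathit{test}_{xy}$, for vertices $x\ne y$, which sends a vector $b$ of buffer $k$ to the result $(E_{xy}\cdot b,\ E'_{xy}\cdot b)$.

On any other combination of sorts, a symbol returns the result $(0,1)$ multiplied by the units of its arguments. The answers read the two result coordinates. On any other sort, *yes* has weight 0 and *no* has weight equal to the unit.

Every map preserves validity, so the program is total. The signature does not depend on $r$. There are $rm+\kappa$ values, where $\kappa=2+\sum_{j\le k}m^j$ does not depend on $r$. Only $\mathit{init}$ and the symbols $\mathit{push}_x$ involve more than a bounded number of values, and each has $O_\varepsilon(r)$ clauses.

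For a tuple $\mathbf x=(x_1,\dots,x_r)$ of vertices, the tree

$$t_{\mathbf x}=\mathit{push}_{x_1}(\cdots\mathit{push}_{x_r}(\mathit{init})\cdots)$$

has register vector $(\ell(x_1),\dots,\ell(x_r))$. Suppose that $\mathbf x$ and $\mathbf y$ differ in position $i$. The context $D=\mathit{push}_{x_0}^{\,r-i}(\square)$ moves block $i$ to the last position. Put

$$C_0=\mathit{nil},\qquad C_{j+1}=\mathit{copy}(C_j,D).$$

Then $C_k[t_{\mathbf x}]$ has vector $\ell(x_i)^{\otimes k}$, and $C_k[t_{\mathbf y}]$ has vector $\ell(y_i)^{\otimes k}$. By Lemma 3, the context $\mathit{test}_{x_iy_i}(C_k)$ separates $t_{\mathbf x}$ from $t_{\mathbf y}$.

By Lemma 2, every equivalent tree BLP has width at least $U(m)^r$. Take $r=\lfloor(n-\kappa)/m\rfloor$. Then $U(m)^r\ge(\varphi-\varepsilon)^n$ for all large $n$. ∎

**Remark (several predicates):** Suppose that a BLP defines several predicates at every node. Suppose also that its clauses refer only to the symbol of that node and to atoms of that node and its children. Merging the atoms of each node gives a tree BLP. So Theorems 3 and 4 bound the product of its domain sizes, even if its queries are unsafe. They do not bound the number of its clauses.

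**Remark (chains):** With arities at most 1, keep only the register and let $Q$ be a triangle, so that $n=3r$. Add a symbol that permutes the last block cyclically. Let *yes* read the first coordinate of that block, and let *no* read the sum of the other two. One-hole contexts then separate all $3^r$ trees $t_{\mathbf x}$. The worst-case width on chains therefore lies between $3^{\lfloor n/3\rfloor}$, the rate for self-verifying automata, and $U(n)$.

## 5 Conclusion and Further Work

For programs that traverse a tree and call each child once, the safe BLPs define exactly the same conditional distributions as the total SLPs. The local normalisation of a BLP therefore loses no such distribution, but it can be expensive. The standard translation keeps the number of hidden values, while its converse takes $n$ values to exactly $U(n)$ in the worst case.

Three questions remain open. We do not know the growth rate on chains, where the independent copies used in Lemma 2 are unavailable. We do not know whether an unsafe BLP of polynomial size can always replace the exponentially wide safe one. Finally, the corollary reduces the translation of a single function $F$ to the existence of a tree SLP for $1-F$, and we do not know whether this is decidable when only an SLP for $F$ is given.

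## References

[Agarwal and Thakkar, 2026] S. Agarwal and A. Thakkar. Localising stochasticity in weighted automata. In *FSTTCS*, 2026. arXiv:2602.23805.

[Denis and Esposito, 2006] F. Denis and Y. Esposito. Rational stochastic languages. arXiv:cs/0602093, 2006.

[Handelman, 1988] D. Handelman. Representing polynomials by positive linear functions on compact convex polyhedra. *Pacific Journal of Mathematics*, 132:35–62, 1988.

[Heller, 1965] A. Heller. On stochastic processes derived from Markov chains. *Annals of Mathematical Statistics*, 36:1286–1291, 1965.

[Jirásková and Pighizzini, 2011] G. Jirásková and G. Pighizzini. Optimal simulation of self-verifying automata by deterministic automata. *Information and Computation*, 209:528–535, 2011.

[Kersting and De Raedt, 2000] K. Kersting and L. De Raedt. Bayesian logic programs. In *Work-in-Progress Track, 10th International Conference on Inductive Logic Programming*, pages 138–155, 2000.

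[McMullen, 1970] P. McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17:179–184, 1970.

[Paz, 1971] A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

[Puech and Muggleton, 2003] A. Puech and S. Muggleton. A comparison of stochastic logic programs and Bayesian logic programs. In *IJCAI Workshop on Learning Statistical Models from Relational Data*, 2003.

[Pusey, Barrett and Rudolph, 2012] M. F. Pusey, J. Barrett and T. Rudolph. On the reality of the quantum state. *Nature Physics*, 8:475–478, 2012.

[Rabin, 1963] M. O. Rabin. Probabilistic automata. *Information and Control*, 6:230–245, 1963.

[Smith and Johnson, 2007] N. A. Smith and M. Johnson. Weighted and probabilistic context-free grammars are equally expressive. *Computational Linguistics*, 33:477–491, 2007.

[Sokolova and Woracek, 2018] A. Sokolova and H. Woracek. Proper semirings and proper convex functors. In *FoSSaCS*, 2018. arXiv:1802.07830.
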